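# Non-IID Federated Learning without Independence: Local Rademacher Bounds for Dependent Clients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fast-rate guarantees for federated learning allow the clients to have different distributions, but they require independent samples. This fails when clients interact, share records or are sampled in a coordinated way. In this paper, we prove the local Rademacher excess risk bound for every joint law that satisfies a scalar Bernstein inequality and a bound on joint probabilities. Neither condition involves the hypothesis space, and the result has no logarithmic loss and no factor in the number of clients. The proof dominates the dependent empirical process, in convex order, by a Rademacher process on independent data. For atomless marginals, our two conditions are also necessary for this domination. The bound covers Dobrushin random fields with bounded conditional densities, negatively associated selection and dependency graphs. We show that its dependence factor is optimal for scalar linear models, and that neither condition can be dropped.**

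***Index Terms*—Federated learning, dependent data, excess risk bound, local Rademacher complexity.**

## I. Introduction

In federated learning (FL) [2], $K$ clients holding $n$ samples in total train a common model. Wei, Li, Liu and Wang [1] bounded the excess risk of the empirical risk minimizer (ERM) by $\mathcal O(r^*+\log(1/\delta)/n)$, where $r^*$ is the fixed point of a weighted local Rademacher complexity. Their clients may have arbitrary distributions, but all $n$ samples must be independent.

**The role of independence.** Users influence each other, institutions hold overlapping records, and servers select data for diversity. In such cases the average of one fixed function often still concentrates. A risk bound, however, must control all hypotheses at once. The usual tools for this, symmetrization and Talagrand's inequality, rely on independence. We identify what must be added to scalar concentration to recover the local Rademacher bound for all hypothesis spaces.

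**Contributions:**

- We extend the main theorem of [1] to dependent samples, for arbitrary bounded losses and hypothesis spaces (Theorem 1). For linear models of feature rank $\vartheta$ with a fixed number of outputs, the rate is $\mathcal O(\kappa\vartheta/n)$, where $\kappa$ measures the dependence (Theorem 2).
- We characterize, up to a universal constant, the samples with atomless marginals whose empirical process is dominated in convex order by an independent Rademacher process (Theorem 3).
- We verify our conditions in several models. In two of them, every pair of samples may be dependent while $\kappa$ stays constant (Theorem 4).
- We prove a matching lower bound in $\kappa$. We also show that ERM can have constant excess risk even when all Chernoff exponents are within a factor $1+\varepsilon$ of those for independent data (Theorem 5).

### A. Related Work

**Independent data.** Local Rademacher complexities [3] have been extended to several tasks [4] and to FL [1], [5]. A localized bound for VC classes with non-identical marginals appears in [6]. For independent samples, our Theorems 1 and 2 follow by standard arguments from the Klein–Rio inequality [7]. Our contribution is the dependent case.

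**Dependent data.** Localized bounds are known for dependency graphs [8], [9], mixing sequences [10] and uniform sampling without replacement [11], [12]. The first two approaches need large independent, or nearly independent, groups of samples. In particular, the graph bounds are vacuous on a complete graph.

For interacting data, the closest work is that of Dagan, Daskalakis, Dikkala and Jayanti [13]. They prove uniform convergence in terms of a global Gaussian complexity, under a strengthened form of Dobrushin's condition. For negatively dependent designs, [14] and [15] treat VC or parametric classes. To our knowledge, no local Rademacher bound for general classes was known in either setting.

**Suprema of random processes.** We build on the Bernoulli theorem of Bednorz and Latała [17], the decomposition theorem of Bednorz and Martynek [18] (see also [16, Ch. 11]), and the selector process theorem of Park and Pham [19]. Theorem 3 is an empirical process analogue of Talagrand's subgaussian comparison theorem [16], whose convex-order form is due to van Handel [21].

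Section II fixes the notation and Section III states the bounds. Section IV gives examples, Section V treats tightness, and Section VI concludes. Proofs are in the Appendix.

## II. Preliminaries and Notations

Client $k$ holds $n_k$ samples, each with marginal law $\rho_k$ on a Polish space $\mathcal X\times\mathcal Y$. We list all samples as $Z=(Z_1,\dots,Z_n)$ and write $P_i$ for the law of $Z_i$. With $p_k=n_k/n$, put
$$P=\sum_kp_k\rho_k,\qquad P_n=\frac1n\sum_i\delta_{Z_i}.$$

The hypothesis space $\mathcal H$ consists of maps $f:\mathcal X\to\mathbb R^C$ with losses $\ell_f(\mathbf x,y)=\ell(f(\mathbf x),y)\in[0,B]$. We assume that $P\ell_f$ has a minimizer $f^*$. For measurability, every $\ell_f$ is assumed to be a pointwise limit of a sequence from a fixed countable subclass. The letter $c$ denotes positive universal constants.

TABLE I: Main notations.

| Notation | Meaning |
|---|---|
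| $g_f=\ell_f-\ell_{f^*}$ | excess loss |
| $\mathcal E(f)=Pg_f$ | excess risk |
| $\sigma^2(f)=\sum_kp_k\mathrm{Var}_{\rho_k}(g_f)$ | within-client variance |
| $h=(h_1,\dots,h_n)$ | a *tuple* of bounded measurable functions, *centered* if all $P_ih_i=0$ |
| $\bar g_f=(g_f-P_ig_f)_{i\le n}$ | centered excess loss |
| $X(h)=\sum_i(h_i(Z_i)-P_ih_i)$ | empirical process |

**Definition 1 (Regular Sample):** Let $\alpha>0$ and $\chi\ge1$. The sample is *$(\alpha,\chi)$-regular* if the following hold.

- **(R1)** For every tuple with $|h_i|\le1$,
$$\log\mathbb E\,e^{X(h)/\chi}\le\alpha\sum_iP_ih_i^2.$$
- **(R2)** There is a random set $\mathcal S\subseteq[n]$ with $\mathbb P(i\in\mathcal S\mid Z)\ge1/\chi$ for all $i$, such that for all $I\subseteq[n]$ and measurable sets $A_i$,
$$\mathbb P(I\subseteq\mathcal S\text{ and }Z_i\in A_i\text{ for all }i\in I)\le\prod_{i\in I}\alpha P_i(A_i).$$

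We call $\kappa=\alpha\chi^2$ the *dependence factor*.

For $\chi=1$, (R2) says that any $t$ samples have joint density at most $\alpha^t$ with respect to the product of their marginals. This is the *spread* condition of probabilistic combinatorics. A larger $\chi$ allows us to thin the sample first, for instance to remove duplicates. Taking $|I|=1$ shows that $\alpha\chi\ge1$.

**Definition 2 (Decoupled Local Rademacher Complexity):** Let $m=\lceil\alpha\rceil$. For $i\le n$ and $l\le m$, take $\widetilde Z_{il}\sim P_i$ and symmetric $\eta_{il}\in\{-1,0,1\}$ with $\mathbb P(\eta_{il}\ne0)=\alpha/m$, all independent. Define
$$Y(h)=\sum_{i,l}\eta_{il}h_i(\widetilde Z_{il}),\qquad \mathcal R_{\alpha,\chi}(r)=\frac\chi n\,\mathbb E\sup_{f:\,\mathcal E(f)\le r}Y(\bar g_f).$$

This complexity is computed on independent data, so existing estimates apply to it. It is always at most $\chi m\mathcal R_{1,1}(r)$.

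A function $\psi\ge0$ is *sub-root* if it is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing.

## III. Risk Bound without Independence

**Theorem 1 (Excess Risk Bound):** Let the sample be $(\alpha,\chi)$-regular, and let $V,v\ge0$ satisfy $\sigma^2(f)\le V\mathcal E(f)+v$ on $\mathcal H$. Let $\psi\ge\mathcal R_{\alpha,\chi}$ be sub-root with fixed point $r^*>0$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\mathcal H$ satisfies
$$\mathcal E(f)\le2P_ng_f+c\left(r^*+\frac{(\kappa V+\chi B)\log(1/\delta)}n+\sqrt{\frac{\kappa v\log(1/\delta)}n}\right).\tag1$$
For an ERM $\widehat f$, the term $2P_ng_{\widehat f}$ is nonpositive.

**Discussion.** The variance assumption always holds with $V=0$ and $v=B^2$. Theorem 1 of [1] lists no such assumption, but its proof uses $Pg_f^2\le BPg_f$, which gives $V=B$ and $v=0$.

That proof works with a sub-root function $\psi_0(r)\ge B\mathcal R(\mathcal L_r^*,p)$ with fixed point $r_0^*$. Here $\mathcal R(\mathcal L_r^*,p)$ is the Rademacher complexity of $\{g_f:Pg_f^2\le r\}$ on independent data. Centering costs at most a factor 2, so we may take $\psi(r)=2\chi m\psi_0(Br)/B$. This gives $r^*\le4\chi^2m^2r_0^*/B$.

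The case $\alpha=\chi=1$ therefore recovers the bound of [1] up to a constant, and the same bound holds for every dependent sample with bounded $\alpha$ and $\chi$. We do not compute $c$, and we claim no improvement of the numerical constants in [1].

We next consider linear models with a fixed feature map $\phi:\mathcal X\to\mathbb R^D$.

**Theorem 2:** Let the sample be $(\alpha,\chi)$-regular, and let $\mathcal H\subseteq\{\mathbf W^T\phi:\|\mathbf W\|_F\le1\}$. Suppose that $\ell$ is $L$-Lipschitz in the prediction for the Euclidean norm, and that $P\|f-f^*\|_2^2\le\beta\mathcal E(f)$ on $\mathcal H$. Assume $P\|\phi\|_2^2<\infty$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $P\phi\phi^T$. With probability at least $1-\delta$,
$$\mathcal E(\widehat f)\le c\min_{0\le\vartheta\le D}\left(\frac{\kappa\beta L^2C\vartheta}n+L\sqrt{\frac{\kappa C}n\sum_{j>\vartheta}\lambda_j}\right)+c\,\frac{(\kappa\beta L^2+\chi B)\log(1/\delta)}n.$$

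The Lipschitz and growth assumptions are those used in [1]. For fixed $B,L,\beta,C$ and $\delta$, we obtain the following rates, none of which involves $K$.

- If $P\|\phi\|_2^2\le1$, the rate is $\mathcal O(\sqrt{\kappa/n})$.
- If the features have rank $\vartheta$, the rate is $\mathcal O(\kappa\vartheta/n)$.
- If the eigenvalues decay exponentially, the rate is $\mathcal O(\kappa\log n/n)$.

Both theorems rest on the following comparison.

**Theorem 3 (Comparison):** There is a universal constant $c_0$ with the following property. If the sample is $(\alpha,\chi)$-regular, then for every finite family $\mathcal F$ of centered tuples and every convex $\Phi:\mathbb R^{\mathcal F}\to\mathbb R$,
$$\mathbb E\,\Phi\big((X(h))_{h\in\mathcal F}\big)\le\mathbb E\,\Phi\big(c_0\chi\,(Y(h))_{h\in\mathcal F}\big).\tag2$$
Conversely, suppose that the $\rho_k$ have no atoms and that (2) holds for all $\mathcal F$ and $\Phi$ with $\chi$ in place of $c_0\chi$. Then the sample is $(\alpha,2\chi)$-regular.

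***Remark 1 (Algorithms):*** Inequality (1) is uniform in $f$. It therefore covers any federated solver with output in $\mathcal H$, at the cost of twice its optimization error. The solver need not know $\alpha$ or $\chi$.

***Remark 2 (The spectrum):*** Theorem 2 of [1] is stated with the singular values of the weight matrices and without a factor $C$. We do not extend that statement, because it cannot hold in general. For $C=1$ every weight matrix has rank at most one, whereas least squares in dimension $D$ has minimax excess risk of order $D/n$.

***Remark 3 (Origin of the proof ideas):*** Proposition 1 adapts the fragment argument of [19], in the truncated form of Bednorz, Martynek and Meller [20], to non-identical marginals. Propositions 2 and 3 are a form of the decomposition theorem of [18], [16], which we derive from [17] in the version we need. The passage from maxima to convex functions follows the tensorization idea of Liu [22] and van Handel [21]. The new results are the characterization in Theorem 3 and its consequences for learning.

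## IV. Examples

Let $\mu_i(\cdot\mid z)$ be the conditional law of $Z_i$ given the other samples. Let $c_{ij}$ be the largest total variation distance between $\mu_i(\cdot\mid z)$ and $\mu_i(\cdot\mid z')$ when $z,z'$ differ only in coordinate $j$. The *Dobrushin coefficient* is $\max_i\sum_{j\ne i}c_{ij}$.

**Theorem 4:**

(a) *Bennett's inequality.* Independent samples are $(1,1)$-regular. More generally, suppose that for some $a\ge1$ every tuple satisfies
$$\log\mathbb Ee^{X(h)}\le a\sum_iP_i(e^{h_i}-1-h_i).$$
Then the sample is $(ea,1)$-regular.

(b) *Interacting clients.* If the Dobrushin coefficient is at most $\gamma<1$ and $\mu_i(\cdot\mid z)\le MP_i$ for all $i,z$, then the sample is $(40M/(1-\gamma),1)$-regular.

(c) *Coordinated selection.* Let $Z_i=(\xi_i,D_i)$ with independent records $D_i$. Let the indicators $\xi_i\in\{0,1\}$ be negatively associated and independent of the records, with $\mathbb E\xi_i\le1/2$. Then the sample is $(3,1)$-regular.

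(d) *Shared records.* Suppose that there is a graph on $[n]$ with degrees less than an integer $\Delta$, such that samples with pairwise non-adjacent indices are mutually independent. Then the sample is $(1/\Delta,3\Delta)$-regular, so $\kappa=9\Delta$.

Part (b) includes every density proportional to $\exp\sum_{i<j}J_{ij}(z_i,z_j)$ with respect to a product measure, provided that the norms $\|J_{ij}\|_\infty$ at each site sum to at most $\gamma<1$. Indeed, in this case $c_{ij}\le\|J_{ij}\|_\infty$ and we may take $M=e^{4\gamma}$.

Part (c) includes determinantal selection with a Hermitian kernel. To use it in Theorem 1, treat $\xi_i/\mathbb E\xi_i$ as part of the label and multiply the loss by it.

## V. Tightness

**Theorem 5:**

(a) Let $\chi$ be an integer dividing $n$, with $\alpha\chi\ge5$ and $n\ge\kappa D^2$. For every learning algorithm there is an instance of Theorem 2, with $C=\beta=1$, $B=L=4$ and identical client marginals, on which the expected excess risk is at least $c\kappa D/n$.

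(b) For all $n\ge2$ and $\varepsilon\in(0,1]$, there is a sample satisfying
$$\mathbb E\prod_iu_i(Z_i)\le\prod_i\big(P_iu_i^{1+\varepsilon}\big)^{1/(1+\varepsilon)}\quad\text{for all }u_i\ge0,\tag3$$
and hence (R1) with $(\alpha,\chi)=(3,1)$, on which the following happens. For some class with $B=V=1$, $v=0$ and $r^*=2/n$, with probability at least $1/2$ every ERM has excess risk at least $1/4$.

(c) Theorem 1 is also false if only (R2) is assumed.

Part (a) matches Theorem 2 at $\vartheta=D$. In part (b), inequality (3) with $\varepsilon=0$ would be equivalent to independence. Thus an arbitrarily small loss in the scale of the exponential moments can destroy the risk bound. By Theorem 4(a), a constant loss in Bennett's variance factor costs only a constant.

## VI. Conclusions and Future Work

The local Rademacher bound for non-IID FL holds, without logarithmic loss, under two conditions on the joint law of the data. For atomless marginals, these conditions characterize convex domination by an independent Rademacher process. It remains to find good numerical constants, and to determine the best bound under Dobrushin's condition without a density assumption.

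## Appendix

We use the following published results.

**(F1)** *Bernoulli theorem* [17] *with the majorizing measure theorem* [16]. Let $(t_h)$ be a finite family of vectors, and put $b=\mathbb E\max_h\langle\epsilon,t_h\rangle$ for independent Rademacher signs $\epsilon$. There are decompositions $t_h=a_h+d_h$ and a probability $\mu$ on the index set such that, for all $h$,
$$\|a_h\|_1\le cb,\qquad\int_0^\infty\sqrt{L_h(s)}\,ds\le cb,$$
where $L_h(s)=-\log\mu\{h':\|d_h-d_{h'}\|_2\le s\}$.

**(F2)** *A consequence of* [7, Theorem 1.1(a)]. Let $\Psi$ be the supremum of a countable family of sums of centered functions of independent variables. Suppose that each summand is at most $b$ in absolute value and each sum has variance at most $w$. Then
$$\log\mathbb Ee^{t\Psi}\le2t\,\mathbb E\Psi+t^2w\qquad\text{for }0\le t\le1/(4b).$$

**(F3)** *Poincaré inequality* [24]. If the Dobrushin coefficient is at most $\gamma<1$, then for bounded $F$,
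$$(1-\gamma)\mathrm{Var}F(Z)\le\sum_i\mathbb E\,\mathrm{Var}\big(F(Z)\mid Z_j,\,j\ne i\big).$$

**(F4)** *Donsker–Varadhan inequality.* For probabilities $Q,R$ and bounded $F$, we have $\mathbb E_QF\le\mathrm{KL}(Q\|R)+\log\mathbb E_Re^F$.

### Propositions for the Comparison

In this subsection the sample is $(\alpha,\chi)$-regular, and each $Z_i$ takes finitely many values, all of positive probability.

Add a blank symbol $*$ at which every function vanishes. Put $\zeta_{il}=\widetilde Z_{il}$ if $\eta_{il}\ne0$, and $\zeta_{il}=*$ otherwise. Let $Q_i$ be the law of $\zeta_{il}$. We may then write $Y(h)=\sum_{i,l}\epsilon_{il}h_i(\zeta_{il})$ with independent Rademacher signs. Set
$$\nu(h)=\alpha\sum_iP_ih_i=m\sum_iQ_ih_i.$$

**Proposition 1:** For every finite family of nonnegative tuples $u$,
$$\mathbb E\max_u\sum_iu_i(Z_i)\le24\chi\,\mathbb E\max_u\sum_{i,l}u_i(\zeta_{il}).$$

*Proof:* Put $Z_i^\circ=Z_i$ for $i\in\mathcal S$, and $Z_i^\circ=*$ otherwise. Write $Q_T=\bigotimes_{i\in T}Q_i$. By (R2),
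$$\mathbb P(Z_T^\circ=z_T)\le m^{|T|}Q_T(z_T)\quad\text{whenever }z_T\text{ has no blank}.\tag4$$
Let $\mathbf y$ be an array of independent entries whose row $i$ consists of $12m$ draws from $Q_i$. Define
$$U(z)=\max_u\sum_iu_i(z_i),\qquad\widetilde U(y)=\max_u\sum_{i,l}u_i(y_{il}).$$
We first prove that, for every $b\ge0$,
$$\mathbb P(U(Z^\circ)>2b)\,\mathbb P(\widetilde U(\mathbf y)\le b)\le\tfrac12.\tag5$$

*Step 1: fragments.* Let $\mathcal A=\{z:U(z)>2b\}$ and $\mathcal B=\{y:\widetilde U(y)\le b\}$. For $z\in\mathcal A$, fix a maximizer $u$ and put $a_i(z)=u_i(z_i)$. Write $z_i\in y_i$ if $z_i$ occurs in row $i$ of $y$, and define
$$\Gamma_{z,y}(s)=\sum_i\min\{a_i(z),s\}\big(\mathbf 1\{z_i\in y_i\}-\tfrac12\big).$$
For $y\in\mathcal B$, this continuous piecewise linear function vanishes at $0$ and is negative for large $s$. Let $s(z,y)$ be its largest zero, and set
$$J(z,y)=\{i:a_i(z)>s(z,y)\},\qquad T(z,y)=\{i\in J(z,y):z_i\notin y_i\}.$$
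The right slope at $s(z,y)$ equals $|J|/2-|T|$ and is negative. Hence $|J|<2|T|$.

Call $z'\in\mathcal A$ a *candidate* for $(z,y)$ if $z'$ agrees with $z$ on $T(z',y)$. The point $z$ itself is a candidate. Choose a candidate minimizing $|J(z',y)|+|T(z',y)|$ and call it the *witness*. With $T=T(z',y)$, call $(T,z_T)$ the *fragment* of $(z,y)$. Its *type* is $(j,t)=(|J(z',y)|,|T|)$. A fragment contains no blank, since $a_i(z')>0$ on $T$.

Let $\mathcal C_{jt}(y)$ be the set of fragments of type $(j,t)$ obtained as $z$ ranges over $\mathcal A$. Let it be empty for $y\notin\mathcal B$. For $y\in\mathcal B$, every $z\in\mathcal A$ extends its fragment. By (4), the left side of (5) is therefore at most
$$\sum_{t\ge1}\sum_{j<2t}m^t\,\mathbb E\sum_{(T,z_T)\in\mathcal C_{jt}(\mathbf y)}Q_T(z_T).\tag6$$

*Step 2: counting.* Fix $(j,t)$. Let $|T|=t$ and $l\in[12m]^T$. Call $(T,l)$ *admissible* for an array $\bar y$ if some $y$, equal to $\bar y$ outside the positions $(i,l_i)_{i\in T}$, satisfies $(T,(\bar y_{il_i})_{i\in T})\in\mathcal C_{jt}(y)$.

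Overwriting these positions of $\mathbf y$ by an independent draw from $Q_T$ preserves its law. Summing over $(T,l)$ gives
$$(12m)^t\,\mathbb E\sum_{(T,z_T)\in\mathcal C_{jt}(\mathbf y)}Q_T(z_T)\le\mathbb E\,\#\{\text{admissible pairs for }\mathbf y\}.\tag7$$

We claim that every $\bar y$ has at most $2^j$ admissible pairs. Fix one such pair, with associated array $y^0$ and witness $z^0$. Put $s^0=s(z^0,y^0)$ and $J^0=J(z^0,y^0)$. Passing from $y^0$ to $\bar y$ inserts the $t$ missing values of $z^0$ on $J^0$ and changes no other row. Thus $z_i^0\in\bar y_i$ for all $i\in J^0$, and $\Gamma_{z^0,\bar y}(s^0)=ts^0$.

Now let $(T,l)$ be any admissible pair, arising from the fragment of some $(z,y)$. Since $y$ and $\bar y$ differ in at most $t$ rows, $\Gamma_{z^0,y}(s^0)\ge0$. Hence $J(z^0,y)\subseteq J^0$.

If $i\in T(z^0,y)$, then $z_i^0$ occurs in $\bar y_i$ but not in $y_i$. So $i\in T$, the only position of $z_i^0$ in $\bar y_i$ is $l_i$, and $z_i^0=\bar y_{il_i}=z_i$. It follows that $z^0$ is a candidate for $(z,y)$, with $|J(z^0,y)|\le j$ and $T(z^0,y)\subseteq T$. Minimality forces $T=T(z^0,y)\subseteq J^0$, and then $T$ determines $l$. This proves the claim.

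By (7), the sum (6) is at most $\sum_{t\ge1}4^t12^{-t}=1/2$, which proves (5).

*Step 3: expectations.* Apply (5) to $N$ independent copies of $Z^\circ$, which still satisfy (4), and to the $N$-fold product of the family. Both maxima become sums of $N$ bounded i.i.d. variables. If $\mathbb EU(Z^\circ)>2\mathbb E\widetilde U(\mathbf y)$, a suitable $b$ proportional to $N$ makes both probabilities tend to one, contradicting (5). Hence $\mathbb EU(Z^\circ)\le2\mathbb E\widetilde U(\mathbf y)$.

Finally, $U(Z)\le\chi\,\mathbb E[U(Z^\circ)\mid Z]$ by (R2). Splitting $\mathbf y$ into 12 arrays distributed as $\zeta$ finishes the proof. ∎

Now fix a finite family $\mathcal F$ of at least two distinct tuples, so that $S=\mathbb E\max_{h\in\mathcal F}Y(h)>0$. For $j\in\mathbb Z$ and a probability $\pi$ on $\mathcal F$, define
$$\varphi_j(u)=\nu\big(\min\{4^ju^2,1\}\big),\qquad\Lambda_j^\pi(h)=-\log\sum_{h'}\pi(h')e^{-\varphi_j(h-h')/2}.$$

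**Proposition 2:** There is a $\pi$ such that $\sum_{j\in\mathbb Z}2^{-j}\Lambda_j^\pi(h)\le cS$ for all $h\in\mathcal F$.

*Proof:* The series converges uniformly in $\pi$, and its sum is continuous and convex in $\pi$. By the minimax theorem, it suffices to show that, for every $\pi$ and $H\sim\pi$,
$$\sum_j2^{-j}\,\mathbb E\Lambda_j^\pi(H)\le cS.$$
Put $\widehat\varphi_j(u)=\sum_{i,l}\min\{4^ju_i(\zeta_{il})^2,1\}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb Ee^{-\widehat\varphi_j(u)}\le e^{-\varphi_j(u)/2}$. Jensen's inequality gives
$$\Lambda_j^\pi(h)\le\mathbb E_\zeta\widehat\Lambda_j(h),\qquad\widehat\Lambda_j(h)=-\log\sum_{h'}\pi(h')e^{-\widehat\varphi_j(h-h')}.\tag8$$

Fix $\zeta$ and apply (F1) to $t_h=(h_i(\zeta_{il}))_{i,l}$, with $b=b(\zeta)$. Let $s_j(h)$ be the least $s\ge0$ with $L_h(s)\le4^js^2$. Then
$$\sum_j2^js_j(h)^2=2\int_0^\infty\sum_{j:\,2^js<\sqrt{L_h(s)}}2^js\,ds\le4\int_0^\infty\sqrt{L_h(s)}\,ds\le cb.\tag9$$

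Given $H$, draw $G$ from $\mu$ conditioned on $\|d_G-d_H\|_2\le s_j(H)$. Let $H'$ be a conditionally independent copy of $H$ given $G$. Then $H'\sim\pi$. Writing $I$ for mutual information, we have
$$I(H;H')\le I(H;G)\le4^j\,\mathbb Es_j(H)^2,\qquad\mathbb E\|d_H-d_{H'}\|_2^2\le4\,\mathbb Es_j(H)^2.$$
For a vector $a$, put $q_j(a)=\sum_{i,l}\min\{4^ja_{il}^2,1\}$. Then
$$\widehat\varphi_j(H-H')\le3\big(4^j\|d_H-d_{H'}\|_2^2+q_j(a_H)+q_j(a_{H'})\big).$$
By (F4),
$$\mathbb E\widehat\Lambda_j(H)\le I(H;H')+\mathbb E\widehat\varphi_j(H-H')\le13\cdot4^j\,\mathbb Es_j(H)^2+6\,\mathbb Eq_j(a_H).$$
Since $\sum_j2^{-j}q_j(a)\le4\|a\|_1$, (9) yields $\sum_j2^{-j}\mathbb E\widehat\Lambda_j(H)\le cb(\zeta)$. Average over $\zeta$, using (8) and $\mathbb Eb(\zeta)=S$. ∎

**Proposition 3:** There are decompositions $h=h^1+h^2$ for $h\in\mathcal F$ such that $\max_h\nu(|h^2|)\le cS$ and
$$\mathbb E\max_h\Xi(h^1)\le cS\qquad\text{for }\Xi=X/\chi\text{ and for }\Xi=-Y.$$

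*Proof:* Both choices of $\Xi$ are linear, have mean zero, and satisfy
$$\log\mathbb Ee^{\Xi(u)}\le\nu(u^2)\quad\text{for }|u|\le1.\tag{10}$$
For $X/\chi$ this is (R1). For $-Y$ it follows from $\cosh x\le1+x^2$ on $[-1,1]$.

Take $\pi$ from Proposition 2. Choose $j_0$ so negative that $|h-h'|\le2^{-j_0}$ and $2^{-j_0}\varphi_{j_0}(h-h')\le S$ for all $h,h'\in\mathcal F$. Given $h$, draw independent $G_j\sim\pi_{j,h}$, where $\pi_{j_0,h}=\pi$ and
$$\pi_{j,h}(h')\propto\pi(h')e^{-\varphi_j(h-h')/2}\qquad(j>j_0).$$
Put $A_j(h)=\mathrm{KL}(\pi_{j,h}\|\pi)+\frac12\mathbb E\varphi_j(h-G_j)$. This equals $\Lambda_j^\pi(h)$ for $j>j_0$, so
$$\sum_{j\ge j_0}2^{-j}A_j(h)\le cS.\tag{11}$$
Let $\Delta_j$ be $G_j-G_{j-1}$ clipped pointwise to $[-3\cdot2^{-j},3\cdot2^{-j}]$. Define
$$h^1=\mathbb E\Big[G_{j_0}+\sum_{j>j_0}\Delta_j\Big],\qquad h^2=h-h^1.$$

At a fixed point of the domain, let $\tau>j_0$ be the first $j$ with $|h-G_j|>2^{-j}$, or $\infty$ if there is none. No clipping occurs before $\tau$, so
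$$\Big|h-G_{j_0}-\sum_{j>j_0}\Delta_j\Big|\le8\cdot2^{-\tau}\le8\sum_{j>j_0}2^{-j}\min\{4^j(h-G_j)^2,1\}.$$
Integrating and using (11) gives $\nu(|h^2|)\le cS$.

The tuple $u_j=2^j\Delta_j/3$ depends only on $(G_j,G_{j-1})$. It satisfies $|u_j|\le1$ and
$$\nu(u_j^2)\le\varphi_j(h-G_j)+\varphi_{j-1}(h-G_{j-1}).$$
Let $H$ maximize $\Xi(h^1)$. Given $\Xi$, draw the $G_j$ as above with $h=H$. Under the reference law $\mathrm{Law}(\Xi)\otimes\pi\otimes\pi$ for $(\Xi,G_j,G_{j-1})$, (10) gives $\mathbb Ee^{\Xi(u_j)-\nu(u_j^2)}\le1$. Under the actual law, (F4) therefore gives
$$\mathbb E\,\Xi(u_j)\le2\,\mathbb E[A_j(H)+A_{j-1}(H)].$$
Also $\mathbb E\,\Xi(G_{j_0})=0$ by independence. Multiply by $3\cdot2^{-j}$, sum over $j>j_0$, and use (11). ∎

### Proof of Theorem 3

Approximate the finitely many functions uniformly by centered simple functions, and replace each $Z_i$ by its cell in the resulting partition. This preserves regularity, so we may assume that each $Z_i$ takes finitely many values.

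*Maxima.* We first show that
$$\mathbb E\max_hX(h)\le c_0\chi\,\mathbb E\max_hY(h).\tag{12}$$
This is trivial for a single tuple. Otherwise take the decomposition of Proposition 3. Symmetrization and contraction on the independent array $\zeta$ give
$$\mathbb E\max_h\sum_{i,l}|h_i^2|(\zeta_{il})\le\max_h\nu(|h^2|)+2\,\mathbb E\max_hY(h^2)\le cS,$$
where the last step uses $Y(h^2)=Y(h)-Y(h^1)$. Proposition 1 then gives $\mathbb E\max_h\sum_i|h_i^2|(Z_i)\le c\chi S$. Moreover, $\sum_iP_i|h_i^2|=\nu(|h^2|)/\alpha\le c\chi S$. Hence $\mathbb E\max_hX(h^2)\le c\chi S$. Adding the bound for $X(h^1)$ proves (12).

*Convex functions.* Replace $\Phi$ by the maximum of supporting affine functions at the finitely many values of $(X(h))_h$. This preserves the left side of (2) and does not increase the right side. Linear combinations of centered tuples are centered. It therefore suffices to prove, for any finite family and any offsets $b_h$, that
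$$\mathbb E\max_h(X(h)-b_h)\le\mathbb E\max_h(c_0\chi Y(h)-b_h).\tag{13}$$

Let $H$ attain the maximum on the left, and fix $\varepsilon>0$. The union of $N$ independent copies of the sample is again $(\alpha,\chi)$-regular. Apply (12) to it, with the family
$$\Big\{(h^{(1)},\dots,h^{(N)}):\ \frac1N\sum_sb_{h^{(s)}}\le\mathbb Eb_H+\varepsilon\Big\}.$$
The $N$ copies of $H$ form a member of this family with probability tending to one. All variables are bounded, so dividing by $N$ and letting $N\to\infty$ gives
$$\mathbb EX(H)\le\mathbb E\max_h(c_0\chi Y(h)-b_h)+\mathbb Eb_H+\varepsilon.$$
Letting $\varepsilon\to0$ proves (13).

*Converse.* Let $|h_i|\le1$, and let $\bar h$ be the centered version of $h$. The assumed comparison gives
$$\mathbb Ee^{X(h)/(2\chi)}\le\mathbb Ee^{Y(\bar h/2)}\le\exp\Big(\alpha\sum_iP_ih_i^2\Big),$$
which is (R1).

Now take the tuples with a single nonzero component $u-P_iu$, where $u$ ranges over a countable measure-determining set of bounded continuous functions. For finitely many of them, Strassen's theorem [25] gives a coupling of $Z$ and $(\widetilde Z,\eta)$ with $\mathbb E[\chi Y(h)\mid Z]=X(h)$. The set of all couplings is weakly compact, and each of these constraints is closed. Hence one coupling satisfies them all. Almost surely, as signed measures,
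$$\delta_{Z_i}-P_i=\chi\,\mathbb E\Big[\sum_l\eta_{il}(\delta_{\widetilde Z_{il}}-P_i)\,\Big|\,Z\Big].$$

Let $\mathcal S$ be the set of $i$ for which some $l$ has $\eta_{il}\ne0$ and $\widetilde Z_{il}=Z_i$. Since $P_i$ has no atoms, the entries of row $i$ are almost surely distinct. Evaluating the identity at $\{Z_i\}$ gives $1\le\chi\,\mathbb P(i\in\mathcal S\mid Z)$.

The event in (R2) requires each row $i\in I$ to have an entry in $A_i$ with a nonzero multiplier. The rows are independent, so its probability is at most $\prod_{i\in I}\alpha P_i(A_i)$. ∎

### Proof of Theorem 1

We may assume that $\mathcal H$ is countable and contains $f^*$. Put $x=\log(1/\delta)$. For $r\ge r^*$, define
$$\Psi=\sup_f\frac{(P-P_n)g_f}{r+\mathcal E(f)},\qquad\widetilde\Psi=\sup_f\frac{\chi Y(\bar g_f)}{n(r+\mathcal E(f))}.$$
Theorem 3, the symmetry of $Y$ and monotone convergence give $\mathbb Ee^{t\Psi/c_0}\le\mathbb Ee^{t\widetilde\Psi}$ for $t\ge0$.

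As in [3], split $\mathcal H$ into the shells $2^jr\le r+\mathcal E(f)<2^{j+1}r$. The sub-root property yields
$$\mathbb E\widetilde\Psi\le\sum_{j\ge0}\frac{\psi(2^{j+1}r)}{2^jr}\le5\sqrt{r^*/r}.$$
Fact (F2) applies to $\widetilde\Psi$ with
$$b=\frac{2\chi B}{nr},\qquad w=\frac\kappa n\Big(\frac Vr+\frac v{r^2}\Big).$$
Use Markov's inequality with $1/t=4b+\sqrt{w/x}$. With probability at least $1-\delta$,
$$\Psi\le c_0\big(10\sqrt{r^*/r}+2\sqrt{wx}+4bx\big).$$
The right side is at most $1/2$ when $r$ is a large enough universal multiple of the bracket in (1). Then $(P-P_n)g_f\le(r+\mathcal E(f))/2$ for all $f$, which rearranges to (1). ∎

### Proof of Theorem 2

The assumptions give $\sigma^2(f)\le\beta L^2\mathcal E(f)$. Let $\widetilde{\mathbf x}_{il}$ be the input of $\widetilde Z_{il}$, take independent uniform $\boldsymbol\epsilon_{il}\in\{\pm1\}^C$, and put
$$\mathbf G=\frac\chi n\sum_{i,l}|\eta_{il}|\,\phi(\widetilde{\mathbf x}_{il})\boldsymbol\epsilon_{il}^T.$$
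Removing the centering costs a factor 2. Maurer's vector contraction inequality [23] then gives
$$\mathcal R_{\alpha,\chi}(r)\le2\sqrt2L\,\mathbb E\sup_{\mathcal E(f)\le r}\langle\mathbf W-\mathbf W^*,\mathbf G\rangle.$$

Let $\mathbf d_j$ and $\mathbf G_j$ be the rows of $\mathbf W-\mathbf W^*$ and $\mathbf G$ in an eigenbasis of $P\phi\phi^T$. Then
$$\sum_j\lambda_j\|\mathbf d_j\|^2\le\beta r,\qquad\sum_j\|\mathbf d_j\|^2\le4,\qquad\mathbb E\|\mathbf G_j\|^2=\frac{\kappa C\lambda_j}n.$$
Apply Cauchy–Schwarz with weights $\lambda_j$ to the rows $j\le\vartheta$, and without weights to the others. Rows with $\lambda_j=0$ contribute nothing. We obtain
$$\mathcal R_{\alpha,\chi}(r)\le2\sqrt2L\sqrt{\frac{\kappa C}n}\left(\sqrt{\beta\vartheta r}+2\sqrt{\sum_{j>\vartheta}\lambda_j}\right).$$
A function $a\sqrt r+b$ is sub-root with fixed point at most $a^2+2b$. Apply Theorem 1 with the best $\vartheta$. ∎

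### Proof of Theorem 4

In (a)–(c) we take $\mathcal S=[n]$.

**(a)** In both cases, (R1) follows from $e^x-1-x\le x^2$ on $[-1,1]$. Condition (R2) is immediate for independent samples. In the general case we may assume $P_i(A_i)>0$. Take $e^{h_i}=1+\mathbf 1_{A_i}/(aP_i(A_i))$ for $i\in I$, and $h_i=0$ otherwise. Since $a\ge1$ and $h_i\ge0$,
$$\frac{\mathbb P(Z_i\in A_i\text{ for all }i\in I)}{\prod_{i\in I}aP_i(A_i)}\le\mathbb Ee^{\sum_ih_i(Z_i)}\le e^{a\sum_iP_i(e^{h_i}-1)}=e^{|I|}.$$

**(b)** Successive conditioning gives (R2) with $\alpha=M$. Put $\tau=(1-\gamma)/4$, and first suppose that $|h_i|\le\tau$.

Tilting the joint law by $e^{tX(h)}$, with $0\le t\le1$, tilts $\mu_i$ by $e^{th_i}$. This multiplies the density bound by at most $e^{2\tau}\le2$. It also multiplies total variation distances by at most $e^{2\tau}$. Indeed, for two laws $\mu,\mu'$ with tilts $\mu_t,\mu_t'$,
$$\mu_t(A)-\mu_t'(A)=\frac{(\mu-\mu')\big(e^{th_i}(\mathbf 1_A-\mu_t'(A))\big)}{\mu(e^{th_i})},$$
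and the integrand in the numerator has oscillation at most $e^\tau$.

The tilted Dobrushin coefficient is thus at most $\gamma e^{2\tau}\le(1+\gamma)/2$. By (F3), the tilted variance of $X(h)$ is at most $\frac{4M}{1-\gamma}\sum_iP_ih_i^2$. Integrating twice in $t$ gives
$$\log\mathbb Ee^{X(h)}\le\frac{2M}{1-\gamma}\sum_iP_ih_i^2.\tag{14}$$

For general $|h_i|\le1$, write $h=h'+h''$ with $h'=h\mathbf 1\{|h|\le\tau/2\}$. Successive conditioning gives
$$\log\mathbb Ee^{2X(h'')}\le\sum_i\big(MP_i(e^{2|h_i''|}-1)+2P_i|h_i''|\big)\le9M\sum_iP_i|h_i''|\le\frac{72M}{1-\gamma}\sum_iP_ih_i^2.$$
Apply (14) to $2h'$ and use Cauchy–Schwarz. This gives (R1) with $\alpha=40M/(1-\gamma)$.

**(c)** Negative association implies $\mathbb E\prod_iu_i(\xi_i)\le\prod_i\mathbb Eu_i(\xi_i)$ for nonnegative $u_i$ that are all nondecreasing or all nonincreasing. Given the records, split the indices by the direction in which $h_i(\cdot,D_i)$ is monotone. Cauchy–Schwarz, followed by averaging over the independent records, gives
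$$\log\mathbb Ee^{\sum_ih_i(Z_i)}\le\frac12\sum_i\log P_ie^{2h_i}\le\sum_i(P_ih_i+3P_ih_i^2).\tag{15}$$
This is (R1). Condition (R2) follows from
$$\mathbb P(\xi_I=a_I)\le\prod_{i\in I:\,a_i=1}\mathbb E\xi_i\le2^{|I|}\prod_{i\in I}\mathbb P(\xi_i=a_i).$$

**(d)** Color the graph properly with $\Delta$ colors. As in [26], Hölder's inequality gives $\log\mathbb Ee^{X(h)/\Delta}\le\Delta^{-1}\sum_iP_ih_i^2$ for $|h_i|\le1$. Applying this to $h/3$ gives (R1).

Independently of the data, mark each index independently with probability $1/\Delta$. Let $\mathcal S$ be the set of marked indices with no marked neighbor. Then $\mathbb P(i\in\mathcal S\mid Z)\ge1/(e\Delta)$. The event $I\subseteq\mathcal S$ has probability at most $\Delta^{-|I|}$ and requires $I$ to contain no edge. This proves (R2). ∎

### Proof of Theorem 5

**(a)** Use the squared loss, inputs uniform on $[D]$, the features $\phi(j)=e_j$, and the unit ball of weights.

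Put $a=\alpha\chi$ and $s=\lfloor a-4\rfloor D$. Divide $n/\chi$ samples into $N=\lceil n/(\chi s)\rceil$ blocks of size at most $s$. Then $D\le N\le12n/(\kappa D)$. Let $\tau=1/(4\sqrt N)$ and $\mathbf w\in\{\pm\tau\}^D$.

Each block independently draws $\omega\in\{\pm1\}^D$ with independent coordinates of means $w_j$. A sample in that block is $(j,\omega_j)$ for a fresh uniform input $j$. The vector $\mathbf w$ lies in the unit ball, and
$$\mathcal E(f)=\frac1D\sum_j(f(j)-w_j)^2.$$

Given the vectors $\omega$, the samples are independent with laws at most $4P_i$. This gives (R2) with parameters $(4,1)$. For $|h_i|\le1$, it also gives
$$\log\mathbb E[e^{X(h)}\mid\omega]\le\sum_i\big(\mathbb E[h_i(Z_i)\mid\omega]-P_ih_i\big)+4\sum_iP_ih_i^2.$$
The $i$-th difference equals $D^{-1}\sum_jb_{ij}(\omega_j-w_j)$, where $b_{ij}=(h_i(j,1)-h_i(j,-1))/2$ and $D^{-1}\sum_jb_{ij}^2\le2P_ih_i^2$. Hoeffding's lemma and Cauchy–Schwarz within each block give
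$$\log\mathbb Ee^{X(h)}\le(4+s/D)\sum_iP_ih_i^2.$$
So these samples are $(a,1)$-regular.

Now repeat each sample $\chi$ times. The result is $(\alpha,\chi)$-regular. For (R1), average the $h_i$ over each group of copies and use Jensen's inequality. For (R2), let $\mathcal S$ contain one uniformly chosen copy from each group.

Take $\mathbf w$ uniform, and reveal all $N$ vectors $\omega$ to the learner. The two possible laws of coordinate $j$ have divergence at most $3N\tau^2=3/16$. By Pinsker's inequality, any guess of the sign of $w_j$ is wrong with probability at least $1/3$. The expected excess risk is therefore at least $\tau^2/3\ge c\kappa D/n$.

**(b)** Put $\varrho=\sqrt{\varepsilon/n}$, and let $\theta$ be uniform on $\{\pm1\}^d$. Given $\theta$, let the $Z_i\in\{\pm1\}^d$ be independent, with independent coordinates of means $\varrho\theta_j$. Each $Z_i$ is uniform.

Let $T_\varrho$ be the noise operator. Bonami's inequality [27] states that $\|T_\varrho u\|_q\le\|u\|_p$ for $1<p\le q$ and $\varrho^2\le(p-1)/(q-1)$. Together with Hölder's inequality, it gives
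$$\mathbb E\prod_iu_i(Z_i)=\mathbb E\prod_iT_\varrho u_i(\theta)\le\prod_i\|T_\varrho u_i\|_n\le\prod_i\|u_i\|_{1+\varepsilon}.$$
This is (3), and (R1) follows as in (15).

Call $A\subseteq\{\pm1\}^d$ a *cluster* if $|A|\le n$ and all its pairwise inner products are at least $\varrho^2d/2$. Let the losses be the constant $1/2$ and the functions $1-\mathbf 1_A$ for clusters $A$. For large $d$ the constant is optimal. Every other hypothesis has $\mathcal E(f)\ge1/4=Pg_f^2$, so we may take $V=1$ and $v=0$.

As $d\to\infty$, the observed sample forms a cluster with probability tending to one. On that event, every ERM has empirical loss zero and excess risk at least $1/4$.

In contrast, with probability tending to one no cluster contains two of the $3n$ independent reference points. Since $P(A)\le n2^{-d}$, for large $d$ we have $\mathcal R_{3,1}(r)\le2/n$ for all $r$. Take $\psi\equiv2/n$.

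**(c)** Let all samples equal one Bernoulli variable of mean $1/4$. Then (R2) holds with $(\alpha,\chi)=(4,1)$. For the two constant classifiers under the zero-one loss, we may take $V=2$, $v=0$ and $\psi(r)=c\sqrt{r/n}$. Yet ERM has excess risk $1/2$ with probability $1/4$, for every $n$. ∎
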